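# Sub-Nyquist SAR via Quadrature Compressive Sampling with Unknown Chipping Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies synthetic aperture radar (SAR) imaging from quadrature compressive samples when every pulse is modulated by an independent binary chipping sequence and none of the sequences is known. We use a cyclic chirp model with $N$ pixels, $M$ samples and $s$ equally strong targets with random positions and phases. At any fixed signal-to-noise ratio of at least 0 dB, and for $s$ at least a fixed power of $\ln N$, the number of samples needed is $\sqrt{sN}$ up to logarithmic factors. For necessity, we show that the samples contain only $O(M^2/N)$ nats about the scene. For sufficiency, we show that an exhaustive search on the squared samples recovers all but a vanishing fraction of the targets at full resolution, up to a common range shift and sign. We also give a fast algorithm for the case where some targets are known in advance. The results are asymptotic.

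**Keywords:** synthetic aperture radar; compressive sampling; unknown chipping sequence; information leakage; blind recovery

## 1. Introduction

Sub-Nyquist synthetic aperture radar (SAR) lowers the data rate by exploiting the sparsity of the scene. Yang et al. [1] proposed a receiver based on quadrature compressive sampling (QuadCS) [2], in which each echo is multiplied by its own independent binary chipping sequence, filtered, and sampled slowly. If the sequences are known, about $s$ samples suffice for $s$ targets. More precisely, in the model considered below, Theorem III.2 of [3] gives the restricted isometry property from $M=O(s\ln^2 s\ln^2N)$ samples, where $N$ is the number of pixels.

Independent measurements have a side effect. The receiver uses $N$ random bits to produce only $M$ samples, and the processor must reproduce those bits. This raises a natural question: **if the chipping sequences are lost or withheld, how many samples are needed to image the scene?** Each sample mixes about $N/M$ unknown signs and no sequence is reused, so it is not evident that imaging is possible at all.

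Related questions appear in the study of compressive encryption. A Gaussian matrix that is used once reveals only the signal energy [4]. The closest earlier work is that of Bianchi and Magli [5], who showed that one-time circulant matrices leak autocorrelation information. Indistinguishability bounds for other structured matrices are given in [6,7]. To our knowledge, none of these works determines the sampling rate at which leakage permits reconstruction.

We answer the question for random scenes of equally strong targets in a cyclic chirp model. At fixed signal-to-noise ratio (SNR) of at least 0 dB, and for $s$ at least a fixed power of $\ln N$, the threshold is

$$M\approx\sqrt{sN} \tag{1}$$

up to logarithmic factors. This is the geometric mean of the sample size with known chips and the Nyquist sample size. Well below (1), no processor can locate half of the targets. Well above it, almost all targets can be placed in the correct pixel, up to a common range shift.

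The estimator squares the complex samples, a device familiar from codeless satellite navigation receivers [8]. Here the squaring takes place after the filter and leaves only a low-pass part of the squared echo. Inverting this map resembles sparse phase retrieval [9,10], which instead starts from the autocorrelation. We control all competing scenes by random subsampling, in the spirit of Maurey's empirical method [11] and birthday repetition [12]. We then show that the chirp phases restore the resolution removed by the filter. The converse uses Lindeberg's replacement method, as applied to mutual information in [13].

The paper proceeds as follows. Section 2 gives the model, Section 3 analyzes the squared samples, and Section 4 defines the estimators. Section 5 states the results and Section 6 concludes. The detailed proofs are in Appendix A.

### Notation

The range and azimuth sizes $N_r,N_a$ are odd. We write $G=\mathbb Z_{N_r}\times\mathbb Z_{N_a}$, $N=N_rN_a$, $\lambda=\ln N$ and $[s]=\{1,\dots,s\}$. Division by 2 in $G$ is modular. A range shift $\nu$ is identified with $(\nu,0)\in G$, and functions of $\nu$ are extended to $G$ by zero.

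Let $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\chi_\omega(t)=e(\omega_1t_1/N_r+\omega_2t_2/N_a)$. For functions on $G$,

$$\langle u,v\rangle=\frac1N\sum_tu(t)\overline{v(t)},\quad \|u\|^2=\langle u,u\rangle,\quad \hat u(\omega)=\langle u,\chi_\omega\rangle,\quad (k*u)(t)=\sum_\nu k(\nu)u(t-\nu).$$

The letter $C$ denotes absolute constants that may change from line to line.

## 2. SAR Echo and Sub-Nyquist Model

### 2.1. SAR Echo

We take unit duty cycle and a uniform beam over the aperture, and we neglect range migration. The echo of pixel $a\in G$ is the cyclic chirp

$$d_a(t)=c(t-a)=c(t)c(a)\overline{\chi_a(t)},\qquad c(t)=\chi_{t/2}(t).$$

The $d_a$ form an orthonormal basis. A scene is a list $X=((a_i,\sigma_i))_{i\in[s]}$ of positions and unit-modulus reflectivities, with echo

$$y=\sum_{i\in[s]}\sigma_id_{a_i}.$$

In the true scene, the $a_i$ are uniform on $G$, the $\sigma_i$ are uniform on the unit circle, and all are independent. The image is $x(b)=\sum_{i:a_i=b}\sigma_i$.

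### 2.2. Sub-Nyquist Measurements

The chips $p(t)$, $t\in G$, run at the Nyquist rate and are independent uniform signs. An ideal filter retains $M_r$ range frequencies per pulse, where $M_r$ is odd and $3\le M_r\le N_r$. Put $M=M_rN_a$ and $\alpha=M/N$. The $M$ complex samples are equivalent to their band-limited interpolation

$$z=h*(py+n),\qquad h(\nu)=\frac1{M_r}\sum_{|f|<M_r/2}e(f\nu/N_r). \tag{2}$$

The noise $n$ is white circular Gaussian with variance $s/\gamma$, so $\gamma$ is the SNR. The scene, chips and noise are independent. The processor knows $z$ and $s$, but not $p$.

## 3. Quadrature Compressive Sampling with Unknown Chips

### 3.1. Squaring the Samples

Let $K=h^2$. Then $0\le K\le1$, $K(0)=1$ and $\sum_\nu K(\nu)=1/\alpha$. Also $K(\nu)\le(2\alpha\nu)^{-2}$ for $0<|\nu|<N_r/2$. Since the chips are real and the noise is circular,

$$\mathbb E[z^2\mid X]=K*y^2. \tag{3}$$

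The identity $c(u)c(v)=c(\frac{u+v}2)^2c(\frac{u-v}2)^2$ and the orthogonality of characters give

$$\langle K*(d_ad_{a'}),d_bd_{b'}\rangle=K\!\left(\tfrac{b+b'-a-a'}2\right)u_{a,b}\,u_{a',b'}\,\chi_{b/2}(b')\,\overline{\chi_{a/2}(a')}, \tag{4}$$

where $u_{a,b}=c(a/2)^2\overline{c(b/2)}^2$. The phase factor in (4) equals 1 when $a-a'=b-b'$. The formula holds for any range kernel in place of $K$.

### 3.2. Frequency-Domain Representation

The Fourier coefficients of $d_ad_{a'}$ are Gauss sums of modulus $N^{-1/2}$. For a range kernel $k(\nu)=\sum_fk_fe(f\nu/N_r)$, Parseval's identity gives

$$|\langle k*u,v\rangle|\le N\|\hat u\|_\infty\|\hat v\|_\infty\sum_f|k_f|. \tag{5}$$

The coefficients of $K$ are nonnegative and sum to 1.

We also need a compactly supported version of $K$. Let $\Delta=\min(N_r,\lceil\lambda^{12}/\alpha\rceil)$ and

$$K_0(\nu)=K(\nu)\,\Delta^{-1}\#\{0\le t,t'<\Delta:\ t-t'\equiv\nu \bmod N_r\}.$$

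Then $0\le K_0\le K$, and the coefficients of $K_0$ are also nonnegative with sum 1. We set

$$\langle u,v\rangle_0=\langle K_0*u,v\rangle,\qquad U=\{(2\nu,0):|\nu|<\Delta\},\qquad q=\#U\le4\lambda^{12}/\alpha.$$

### 3.3. Remarks

A squared chirp lies in the passband for about a fraction $\alpha$ of the time. Informally, only $\alpha M=M^2/N$ samples are informative, and equating this number with $s$ suggests (1).

Independence across pulses matters. If one unknown sequence were used for all pulses, the mutual information would satisfy $I(X;z)\ge I(X;z\mid p)-N_r\ln2$. Withholding that sequence would hide at most $N_r$ bits, however many pulses were recorded.

## 4. Imaging with Squared Measurements

### 4.1. Blind Imaging

Fix a sufficiently large absolute constant $C_0$. A list $((b_k,\xi_k))_{k\in[s]}$ with echo $\eta=\sum_k\xi_kd_{b_k}$ is called *regular* if:

- **(R1)** $\|\eta\|_\infty^2\le C_0s\lambda$ and $N\|\widehat{\eta^2}\|_\infty^2\le C_0s^2\lambda^2$.
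- **(R2)** $|\sum_k\chi_\omega(b_k)|^2\le C_0s\lambda$ for every $\omega\ne0$.
- **(R3)** Every translate of $U$ contains $b_k$ for at most $C_0\lambda$ indices $k$, and contains $b_k-b_{k'}$ for at most $C_0(s^2q/N+\lambda^2)$ pairs $k\ne k'$.

A *candidate* is a regular list whose reflectivities are $N^4$-th roots of unity. The blind estimate is

$$X^\#\in\arg\max_{\text{candidates}}\ \operatorname{Re}\langle z^2,\eta^2\rangle. \tag{6}$$

### 4.2. Fast Imaging with Reference Targets

Suppose the first $r$ targets are known, and let $y_0=\sum_{i\le r}\sigma_id_{a_i}$. Using $y_0$ as a holographic reference, define

$$x^\#(b)=\frac1{2r}\langle z^2\overline{y_0},d_b\rangle,\qquad b\in G. \tag{7}$$

### 4.3. Complexity

The search (6) ranges over at most $N^{5s}$ lists, so it establishes identifiability rather than an efficient algorithm. Estimator (7) needs only interpolation, pointwise products and chirp transforms, which cost $O(N\log N)$ operations.

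## 5. Recovery Analysis

We first bound the information contained in the samples.

**Theorem 1.** *For all $s\ge1$ and $0<\gamma<\infty$,*

$$I(X;z)\le C\gamma^2M^2/N. \tag{8}$$

*Suppose also that $\log_2N\le s\le N/256$, and that a procedure computes a set of at most $s$ pixels from $z$. The probability that some translate of this set contains at least half of the targets is at most*

$$\frac{C(1+\gamma^2M^2/N)}{s\ln(N/s)}.$$

**Proof.** See Appendix A.1. □

For sufficiency, we assume that $N$ is sufficiently large and that

$$1\le\gamma\le\infty,\qquad s\ge\lambda^{C_1},\qquad M^2\ge sN\lambda^{C_1}, \tag{9}$$

where $C_1$ is a sufficiently large absolute constant. Put $\varepsilon=\lambda^{-4}$. The first lemma removes the chips and the noise from the problem.

**Lemma 1.** *Under (9), with probability at least $1-\frac12N^{-1/2}$, the true scene is regular, every candidate satisfies $|\langle z^2,\eta^2\rangle-\langle y^2,\eta^2\rangle_0|\le C\varepsilon s^2$, and some candidate satisfies $\operatorname{Re}\langle z^2,\eta^2\rangle\ge(2-C\varepsilon)s^2$.*

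**Proof.** See Appendix A.2. □

The quantity $\langle y^2,\eta^2\rangle_0$ is the sum of the $s^4$ terms

$$\Gamma(i,i';k,k')=\sigma_i\sigma_{i'}\overline{\xi_k\xi_{k'}}\,\langle d_{a_i}d_{a_{i'}},d_{b_k}d_{b_{k'}}\rangle_0 .$$

By (4), $|\Gamma|\le1$, and $\Gamma=0$ unless $b_k+b_{k'}-a_i-a_{i'}\in U$. When $s^2\gg M$, accidental coincidences far outnumber true matches. The next lemma shows that no candidate can profit from them.

**Lemma 2.** *Under (9), the following holds with probability $1-O(1/N)$. For every candidate, there are a map $k\mapsto i(k)$ from $[s]$ to $[s]$ and a set $\mathcal E\subset[s]^2$ such that*

$$\operatorname{Re}\langle y^2,\eta^2\rangle_0\le2\operatorname{Re}\sum_{(k,k')\in\mathcal E}\Gamma(i(k),i(k');k,k')+C\varepsilon s^2. \tag{10}$$

**Proof.** See Appendix A.3. □

The modulus in (4) locates targets only to about $1/\alpha$ range cells. The phase in (4) supplies the remaining resolution.

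**Theorem 2.** *Under (9) and for sufficiently large $N$, the estimate $X^\#=((b_k,\xi_k))$ in (6) has the following property with probability at least $1-N^{-1/2}$. There are a range shift $|\nu|\le1/\alpha$, a sign $\varsigma\in\{\pm1\}$, and a one-to-one pairing of all but $s/\ln N$ of the true targets with estimated targets, such that each pair $(i,k)$ satisfies*

$$b_k=a_i+\nu,\qquad|\xi_k-\varsigma\sigma_i|\le1/\ln N.$$

**Proof.** See Appendix A.4. □

For fixed $\gamma\ge1$, Theorems 1 and 2 establish (1). In particular, when $s\ll M\ll\sqrt{sN}$ by suitable logarithmic factors, the scene can be imaged with the chips and cannot be imaged without them.

Finally, known targets make the recovery fast.

**Theorem 3.** *Let $\gamma\ge1$, $M^2\ge sN$ and $1\le r\le s$. With probability $1-O(1/N)$, the image (7) satisfies*

$$\|x^\#-x\|_\infty\le\frac{C\lambda^{5/2}}{\sqrt r}\left(1+\frac{s\sqrt N}{M}\right).$$

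**Proof.** See Appendix A.5. □

Thus $C\lambda^5(1+s^2N/M^2)$ reference targets give an error below $1/4$ in every pixel. Under (9), they are a vanishing fraction of the scene.

## 6. Conclusions

For random scenes of equally strong targets in the cyclic model, and at fixed SNR of at least 0 dB, withholding the independent chipping sequences raises the sample requirement from about $s$ to about $\sqrt{sN}$. Above this threshold, the squared samples determine almost the entire scene at full resolution, up to a range shift and sign.

The proof requires $s\ge\ln^{C_1}N$, and our unoptimized exponent $C_1$ is of order 100. The results therefore describe scaling and give no numerical design rule. Efficient recovery without reference targets, unequal target strengths and range migration are not covered.

## Appendix A

### Appendix A.1

Write $\mathsf H$ for differential entropy. Let $V=V_0+\mathbf n$ be a real random vector, where $\mathbf n$ is standard Gaussian and $V_0$ is independent of it with finite variance. Let $g$ be an independent standard Gaussian scalar and $p$ an independent uniform sign. We first show that, for every vector $v$,

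$$\mathsf H(V+gv)\le\mathsf H(V+pv)+C|v|^4. \tag{A1}$$

Let $f$ be the density of $V$, $w=v\cdot\mathbf n$ and $\mathbb E'=\mathbb E[\,\cdot\mid V]$. Then

$$f(V+tv)/f(V)=\mathbb E'\exp(-tw-t^2|v|^2/2).$$

Hence the Fisher information in direction $v$ is $J=\mathbb E(\mathbb E'w)^2\le|v|^2$. By de Bruijn's identity and the monotonicity of Fisher information under convolution [14], $\mathsf H(V+gv)-\mathsf H(V)\le J/2$. Since $\mathsf H(V+pv)\ge\mathsf H(V)$, this proves (A1) for $|v|\ge1$.

For $|v|<1$, put $Y_\pm=\frac12(f(V\pm2v)/f(V)-1)=B\mp A$, where

$$A=\tfrac12\exp(-2|v|^2)\,\mathbb E'\sinh2w,\qquad B=\tfrac12\left(\exp(-2|v|^2)\,\mathbb E'\cosh2w-1\right).$$

Jensen's inequality gives $A=\mathbb E'w+O(|v|^3)$ and $B=O(|v|^2)$ in $L^4$. Since $\mathbb EY_\pm=0$ and $\ln(1+Y)\le Y-Y^2/2+Y^3/3$,

$$\mathsf H(V+pv)-\mathsf H(V)=-\tfrac12\sum_\pm\mathbb E\ln(1+Y_\pm)\ge\mathbb E\left(\tfrac12A^2-A^2B-\tfrac13B^3\right)\ge\tfrac12J-C|v|^4 .$$

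This proves (A1).

Next, fix a pulse $l$. After scaling, its retained Fourier coefficients form the vector $\zeta=\sum_tp(t,l)v_t+\mathbf n$ in $\mathbb C^{M_r}\cong\mathbb R^{2M_r}$, where

$$v_t=\sqrt{2\gamma/(sN_r)}\;y(t,l)\,\big(e(-ft/N_r)\big)_f .$$

Since $\mathbb E|y|^4\le2s^2$, we have $\mathbb E|v_t|^4\le8\gamma^2\alpha^2$. Let $\Sigma$ be the real covariance matrix of $\sum_tp(t,l)v_t$ given $X$. Then $\mathbb E\operatorname{tr}\Sigma=2\gamma M_r$, so $\mathsf H(\zeta)-\mathsf H(\mathbf n)\le M_r\ln(1+\gamma)$. Replacing the chips by Gaussians one at a time and using (A1),

$$\mathsf H(\zeta\mid X)-\mathsf H(\mathbf n)\ge\tfrac12\mathbb E\ln\det(\mathbf I+\Sigma)-C\gamma^2\alpha^2N_r .$$

For $u\ge0$, we have $\ln(1+u)\ge\ln(1+\gamma)+\frac{u-\gamma}{1+\gamma}-\frac12(u-\gamma)^2$. Applying this to the eigenvalues of $\Sigma$ gives

$$I(X;\zeta)\le\tfrac14\mathbb E\|\Sigma-\gamma\mathbf I\|_F^2+C\gamma^2M_r^2/N_r .$$

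In complex notation,

$$2\|\Sigma-\gamma\mathbf I\|_F^2=\Big\|\sum_tv_tv_t^*-2\gamma\mathbf I\Big\|_F^2+\Big\|\sum_tv_tv_t^T\Big\|_F^2 .$$

Each entry of the first matrix has second moment at most $4\gamma^2/N_r$, since a pair of targets contributes only for one value of its range difference. Each entry of the second has second moment at most $8\gamma^2/N_r$, by the Gauss sum formula. Thus $I(X;\zeta)\le C\gamma^2M_r^2/N_r$. The pulses are independent given $X$, so summing over them proves (8).

Finally, for a pixel set independent of $X$, the event in the theorem has probability at most $N2^s(s/N)^{s/2}\le(s/N)^{s/4}$. By the data processing inequality, its actual probability $P$ satisfies $P\cdot\frac s4\ln(N/s)\le I(X;z)+\ln2$. This completes the proof.

### Appendix A.2

Besides the scalar Hoeffding, Chernoff and Bernstein inequalities, we use the following tools.

- **(T1)** Hypercontractivity [15]. A polynomial $P$ of degree $d\le3$ in the $\sigma_i,\bar\sigma_i$ satisfies $|P|\le C\lambda^{d/2}(\mathbb E|P|^2)^{1/2}$ with probability at least $1-N^{-10}$.
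- **(T2)** Matrix Chernoff [16]. A sum $\mathbf S$ of independent positive semidefinite $N\times N$ matrices of norm at most $B$ satisfies $\|\mathbf S\|\le C(\|\mathbb E\mathbf S\|+B\lambda)$ with probability at least $1-N^{-10}$.
- **(T3)** Hanson–Wright [17]. A quadratic form with matrix $\mathbf A$ in independent uniform signs and standard Gaussians lies within $C(\|\mathbf A\|_F\sqrt t+\|\mathbf A\|t)$ of its mean with probability at least $1-4\exp(-t)$.

We also need a counting bound. Let $k:G\to[0,1]$ have total mass $q_k\le N/s$. With probability $1-O(N^{-8})$, for all $v\in G$,

$$\sum_ik(a_i-v)\le C\lambda,\qquad\sum_{i\ne i'}k(a_i\pm a_{i'}-v)\le C(s^2q_k/N+\lambda^2). \tag{A2}$$

The first bound is Chernoff's. For the second, reveal the targets in order and stop if the first bound fails. Each increment is at most $C\lambda$ and has conditional mean at most $2sq_k/N$, so Chernoff's bound for adapted sums applies.

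By (T1), Hoeffding's inequality and (A2), the true scene is regular with constant $C_0/4$, except with probability $O(1/N)$. Rounding its phases changes $y$ by at most $\pi N^{-3}$ pointwise and produces a candidate.

Now condition on such a scene. For any $g$, $\langle z^2,g\rangle$ is a quadratic form in $py+n$ with matrix $\mathbf A=N^{-1}\mathbf H\operatorname{diag}(\bar g)\mathbf H$, where $\mathbf H$ is convolution by $h$. Since $\alpha\mathbf H$ is an orthogonal projection,

$$\|\mathbf A\|\le\frac{\|g\|_\infty}{\alpha^2N},\qquad\|\mathbf A\|_F^2=\frac{\langle K*g,g\rangle}{\alpha^2N}.$$

We have $\|y\|_\infty^2+s/\gamma\le Cs\lambda$. Hence (3) and (T3) give, with probability at least $1-4\exp(-t)$,

$$|\langle z^2-K*y^2,g\rangle|\le Cs\lambda\left(\sqrt{\frac{t\langle K*g,g\rangle}{\alpha^2N}}+\frac{t\|g\|_\infty}{\alpha^2N}\right). \tag{A3}$$

Take $g=\eta^2$ and $t=6s\lambda$. By (R1), (5) and (9), the right side is at most $\varepsilon s^2$. A union bound covers all candidates.

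Next we replace $K$ by $K_0$. They coincide if $\Delta=N_r$. Otherwise, the triangular factor in $K_0$ has Fourier coefficients $\pi_f\ge0$ with sum 1, and $\pi_f\le N_r/(4\Delta f^2)$ for $0<|f|<N_r/2$. Translating the coefficients of $K$ by $f$ changes them by at most $2\min(1,|f|/M_r)$ in $\ell_1$. The coefficients of $K-K_0$ therefore have $\ell_1$ norm at most

$$2\Big(\sum_f\pi_f\min(1,f^2/M_r^2)\Big)^{1/2}\le2(\alpha\Delta)^{-1/2}\le2\lambda^{-6}.$$

By (5) and (R1), $|\langle(K-K_0)*y^2,\eta^2\rangle|\le C\varepsilon s^2$.

Finally, regard $\langle K*y^2,y^2\rangle$ as a polynomial in the phases. Its constant term is $2s^2-s$. There are at most $s^4$ monomials of degree four, each arising at most four times, and at most $s^2$ of degree two, each arising at most $4s$ times. By (4), each occurrence has modulus $K$ evaluated at a uniform point of $G$, with second moment at most $1/M$. The variance is thus at most $32s^4/M$.

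By Chebyshev's inequality and (9), the value is at least $(2-2\varepsilon)s^2$, except with probability $o(N^{-1/2})$. Rounding the phases in the second argument changes it by $O(s)$. This completes the proof.

### Appendix A.3

Put $\beta=sq^2/N+1/s\le17\lambda^{24-C_1}$. We call a quantity *negligible* if it is $O(\beta\lambda^C)$ with $C$ independent of $C_1$. Choosing $C_1$ large makes it smaller than any prescribed power of $1/\lambda$. Set

$$\kappa=\lambda^{-13},\qquad\theta=\lambda^{-11},\qquad\tau=\varepsilon\kappa s/\lambda,$$

and let $\phi(u)$ be $\operatorname{Re}u$ clipped to $[-\tau,\tau]$. By Appendix A.2, we may assume that the true scene is regular.

**Step 1: Splitting the scene.** Label the targets by distinct vectors of $\mathbb F_2^{\lceil\log_2s\rceil}$. Each affine function to $\mathbb F_2$ splits $[s]$ into sets $S_1,S_2$, with echoes $y_1,y_2$. There are at most $4s$ splits, and an ordered pair $i\neq i'$ lies in $S_1\times S_2$ for exactly a quarter of them. Thus

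$$y^2=\sum_i\sigma_i^2d_{a_i}^2+4\operatorname{avg}_{\text{splits}}y_1y_2. \tag{A4}$$

By (T1) and (5), the first sum contributes at most $Cs^{3/2}\lambda^2\le\varepsilon s^2$ to $\langle y^2,\eta^2\rangle_0$.

The following three properties hold for all splits with probability $1-O(1/N)$. First, (T1) gives

$$\|y_2\|_\infty^2\le Cs\lambda,\qquad N\|\widehat{d_ay_2}\|_\infty^2\le Cs\lambda\quad\text{for all }a. \tag{A5}$$

Second, condition on $S_2$ and let $\mathbf K$ be convolution by $K_0$, so that $0\preceq\mathbf K\preceq q\mathbf I$. The independent vectors $\mathbf K^{1/2}(d_{a_i}y_2)$, $i\in S_1$, have squared norms at most $Cs\lambda$, by (5) and (A5). The sum of their expected outer products has norm at most $(sq/N)\|y_2\|_\infty^2\le Cs\lambda$. By (T2),

$$\sum_{i\in S_1}|\langle d_{a_i}y_2,g\rangle_0|^2\le Cs\lambda^2\langle g,g\rangle_0\quad\text{for all }g. \tag{A6}$$

Third, for fixed $g$, the variables $\phi(\sigma_i\langle d_{a_i}y_2,g\rangle_0)$, $i\in S_1$, are independent, symmetric and bounded by $\tau$. Their variances are at most $N^{-1}\|\bar y_2\,\mathbf Kg\|^2\le C\beta\lambda\|g\|^2$. Let $g=\eta_1\eta_2$ be the product of the echoes of two lists of total length $\ell$, with $N^4$-th roots of unity as reflectivities. There are at most $(\ell+1)N^{5\ell}$ such products. Bernstein's inequality gives, simultaneously for all $\ell$ and all these products,

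$$\sum_{i\in S_1}\phi(\sigma_i\langle d_{a_i}y_2,g\rangle_0)\le C\lambda\left(\sqrt{\beta s(\ell+1)}\,\|g\|+\tau(\ell+1)\right). \tag{A7}$$

From now on, the scene, a candidate and a split are fixed.

**Step 2: Popular offsets.** Let $o(w)=\#\{(i,k)\in[s]^2:b_k-a_i=w\}$. Let $o_1(w)$ and $o_2(w)$ be the sums of $o$ over the sets $w+U$ and $w+U+U$. Their means over $w$ are $m_1=s^2q/N$ and $m_2\in[m_1,2m_1]$. By Parseval's identity and (R2) for both lists,

$$\sum_w(o(w)-s^2/N)^2\le Cs^2\lambda^2,\qquad\sum_w(o_j(w)-m_j)^2\le Cqs^2\lambda^2\quad(j=1,2). \tag{A8}$$

Put $\psi_j(w)=(o_j(-w)-2m_2)_+$. Since $\psi_1(w)\le\psi_2(w+u)$ for $u\in U$,

$$\sum_wo(w)\psi_1(w)\le\frac1q\sum_wo_1(w)\psi_2(w)\le Cs^2\lambda^2. \tag{A9}$$

The last step uses $o_1\le m_2+|o_1-m_1|$, the bound $m_2\psi_2(w)\le(o_2(-w)-m_2)^2$, Cauchy–Schwarz and (A8).

Let $W=\{w:o_1(-w)>\theta s\}$ and $W^+=(W\cup-W)+U$. Call $(i,k)$ *popular* if $b_k-a_i\in W$, and *linked* if $b_k-a_i\in W^+$. Write $P_i=\{k:(i,k)\text{ is popular}\}$. These notions do not depend on the split.

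For $w\in W$, we have $o_2>\theta s\ge2m_2$ throughout $-w+U$. By (A8), at most $C\lambda^2/\theta^2=C\lambda^{24}$ of these sets can be pairwise disjoint. Taking a maximal disjoint family shows that $C\lambda^{24}$ translates of $U$ cover $W^+$. By (R3), each $i$ is linked to at most $C\lambda^{25}$ indices $k$.

If $k$ is linked to both $i$ and $i'\ne i$, then $a_i-a_{i'}\in W^+-W^+$. By (R3), the number of such triples is at most $C\lambda^{73}(s^2q/N+\lambda^2)$, a negligible multiple of $s$. Consequently, there are at most $2s$ linked pairs, and only a negligible multiple of $s$ of them share their index $k$ with another linked pair.

**Step 3: Bounds for the remaining terms.** For $i\in S_1$, define

$$T(i,k,k')=\sum_{i'\in S_2}\Gamma(i,i';k,k'),\qquad R(i,k)=\sum_{k'}T(i,k,k'),\qquad f_i=\sum_kR(i,k).$$

Note that $T$ is symmetric in $k,k'$. Define $R^\circ$ and $f_i^\circ$ in the same way after setting $T=0$ whenever $k\in P_i$ or $k'\in P_i$.

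By (R3), $|T|\le C\lambda$. With (A9), this gives

$$\sum_{i,k,k'}|T|^2\le C\lambda\sum_wo(w)o_1(-w)\le C\lambda(m_2s^2+s^2\lambda^2)\le C\beta\lambda^3s^3. \tag{A10}$$

Let $w=b_k-a_i$. Counting terms gives $|R(i,k)|\le o_1(-w)$. Also, $d_{a_i+\nu}\overline{d_{b_k}}$ is a unimodular multiple of $\chi_{w-\nu}$, so

$$|R(i,k)|\le\rho(w):=\sum_\nu K_0(\nu)|\hat g_\nu(\nu-w)|,\qquad g_\nu=y_2(\cdot-\nu)\bar\eta.$$

By Parseval's identity, (A5) and (R1), $\sum_w\rho(w)^2\le Cq^2s^2\lambda^2$. Separating $o$ into its mean and its fluctuation, and using (A8),

$$\sum_wo(w)\min(\rho(w),2m_2)^2\le\frac{s^2}N\sum_w\rho(w)^2+Cm_2s\lambda\Big(\sum_w\rho(w)^2\Big)^{1/2}\le C\beta\lambda^2s^3 .$$

For $k\notin P_i$, we have $|R(i,k)|\le\min(\rho(w),2m_2)+\psi_1(w)$ and $\psi_1(w)\le\theta s$. Moreover, $|R-R^\circ|^2\le\#P_i\sum_{k'}|T|^2$. Hence (A9) and (A10) give

$$\sum_{i,k}|R^\circ(i,k)|^2\le C\theta\lambda^2s^3. \tag{A11}$$

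If $k\in P_i$ and $\Gamma(i,i';k,k')\ne0$, then $(i',k')$ is linked. For fixed $i,i',k'$, at most $C\lambda$ indices $k$ give a nonzero term. Therefore $|f_i-f_i^\circ|\le C\lambda s$. Since $f_i=\sigma_i\langle d_{a_i}y_2,\eta^2\rangle_0$, (A6), (5) and (R1) yield

$$\sum_i|f_i^\circ|^2\le C\lambda^4s^3. \tag{A12}$$

**Step 4: Subsampling the candidate.** Choose independent random sets $L,L'\subset[s]$, including each index independently with probability $\kappa$. Expectations in this step are over $L,L'$. Let $\eta_L,\eta_{L'}$ be the echoes of the corresponding sublists, and put

$$F_i=\sum_{k\in L,\,k'\in L'}T(i,k,k')=\sigma_i\langle d_{a_i}y_2,\eta_L\eta_{L'}\rangle_0 .$$

Let $F_i^\circ$ be the same sum restricted to $k,k'\notin P_i$. Then $\mathbb EF_i^\circ=\kappa^2f_i^\circ$ and $\mathbb P(F_i\ne F_i^\circ)\le2\kappa\,\#P_i$. Expanding in centered selection variables gives

$$\mathbb E|F_i^\circ|^2\le\kappa^4|f_i^\circ|^2+2\kappa^3\sum_k|R^\circ(i,k)|^2+\kappa^2\sum_{k,k'}|T(i,k,k')|^2 .$$

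Since $|\operatorname{Re}u-\phi(u)|\le|u|^2/\tau$ and $\sum_i\#P_i\le2s$,

$$\kappa^2\operatorname{Re}\sum_if_i^\circ\le\mathbb E\sum_i\phi(F_i)+8\tau\kappa s+\frac1\tau\sum_i\mathbb E|F_i^\circ|^2. \tag{A13}$$

By (R1), $\mathbb E\|\eta_L\eta_{L'}\|^2\le(\kappa^2\|\eta\|_\infty^2+\kappa s)^2\le C\kappa^2s^2$. By (A7) and Cauchy–Schwarz, the first term on the right of (A13) is at most

$$C\lambda\sqrt{\beta\kappa^3}\,s^2+C\lambda\tau\kappa s\le C\varepsilon\kappa^2s^2 .$$

The second term obeys the same bound. By (A10)–(A12), the third is at most

$$C\kappa^2s^2\,\frac\lambda\varepsilon\left(\kappa\lambda^4+\theta\lambda^2+\beta\lambda^3/\kappa\right)\le C\varepsilon\kappa^2s^2 .$$

Thus $\operatorname{Re}\sum_if_i^\circ\le C\varepsilon s^2$.

**Step 5: Conclusion.** We have

$$f_i-f_i^\circ=2\sum_{k\in P_i}R(i,k)-\sum_{k,k'\in P_i}T(i,k,k').$$

The last sums total at most $C\lambda^{51}s$, a negligible multiple of $s^2$. Averaging over the splits in (A4) gives

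$$\operatorname{Re}\langle y^2,\eta^2\rangle_0\le2\operatorname{Re}\sum_{(i,k)\text{ popular}}\ \sum_{\substack{(i',k')\text{ linked}\\ i'\ne i}}\Gamma(i,i';k,k')+C\varepsilon s^2 .$$

Discard all linked pairs that share their second index with another linked pair. By Step 2, this changes the sum by a negligible multiple of $s^2$. Each remaining $k$ has a unique partner $i(k)$. Extend this map arbitrarily to $[s]$, and let $\mathcal E$ consist of the surviving pairs $(k,k')$. This proves (10).

### Appendix A.4

Assume the events of Lemmas 1 and 2, and consider the maximizer in (6). Let $Z(k,k')=\Gamma(i(k),i(k');k,k')$ on $\mathcal E$, and $Z=0$ elsewhere. The lemmas give $\operatorname{Re}\sum Z\ge(1-C\varepsilon)s^2$. Since $|Z|\le1$, it follows that $\sum|1-Z|^2\le C\varepsilon s^2$.

Let $\ell=\lceil\log_2N\rceil$ and $\delta=1/(20\ell)$. Call $k$ *good* if $\operatorname{avg}_{k'}|1-Z(k,k')|^2\le\delta^2$. All but $O(s/\lambda^2)$ indices are good. By (R2),

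$$|\operatorname{avg}_{k\text{ good}}\chi_\omega(b_k)|\le1/2\qquad(\omega\ne0). \tag{A14}$$

Write $a'_k=a_{i(k)}$. By (4), $Z=|Z|\,\Omega$, where

$$\Omega(k,k')=u_ku_{k'}\,\chi_{b_k/2}(b_{k'})\,\overline{\chi_{a'_k/2}(a'_{k'})},\qquad u_k=\sigma_{i(k)}\bar\xi_k\,u_{a'_k,b_k}.$$

Since $|1-\Omega|\le2|1-Z|$, the function $\Omega(k,\cdot)$ is within $2\delta$ of 1 in root mean square for every good $k$.

**Step 1: The matching is affine.** For $B,A\in G$, define

$$D(B,A)=\min_{|u|=1}\left(\operatorname{avg}_{k'\in[s]}\left|\chi_{B/2}(b_{k'})\overline{\chi_{A/2}(a'_{k'})}-u\right|^2\right)^{1/2}.$$

This function is even and subadditive on $G^2$. By (R2), $D(B,0)\ge1$ for $B\ne0$. For good $k,\tilde k$, considering $\Omega(k,\cdot)\overline{\Omega(\tilde k,\cdot)}$ shows that

$$D(b_k-b_{\tilde k},\,a'_k-a'_{\tilde k})\le4\delta. \tag{A15}$$

By (A14), a sum of $\ell$ independent differences $b_k-b_{\tilde k}$ of good indices has nontrivial Fourier coefficients at most $4^{-\ell}<1/N$. It therefore takes every value in $G$. By (A15), for each $B$ we can choose $\Psi(B)$ with $D(B,\Psi(B))\le4\ell\delta=1/5$.

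If $\Psi(B)=\Psi(B')$, then $D(B-B',0)\le2/5$, so $B=B'$. Thus $\Psi$ is a bijection. If $D(B,A)\le2/5$, then $D(B-\Psi^{-1}(A),0)\le3/5$, so $A=\Psi(B)$. Applying this to $(B+B',\Psi(B)+\Psi(B'))$ shows that $\Psi$ is additive. Applying it to (A15) gives, for all good $k$,

$$w_k:=b_k-a'_k=\Lambda b_k+w_0,\qquad\Lambda=\mathrm{Id}-\Psi,$$

with a fixed $w_0\in G$.

**Step 2: The matching is a range shift.** As a function on $G$, $K$ is the average of $\chi_{(f-f',g)}$ over $|f|,|f'|<M_r/2$ and $g\in\mathbb Z_{N_a}$.

Suppose $\Lambda\ne0$. The frequencies whose characters are trivial on $\Lambda G$ form a proper subgroup, which omits $(1,0)$ or $(0,1)$. It cannot contain two consecutive frequencies in the corresponding direction. Since $M_r\ge3$, it receives weight at most $2/3$ in the average. By (A14), for good $k$,

$$\operatorname{avg}_{k'\text{ good}}K\!\left(\tfrac{w_k+w_{k'}}2\right)\le\tfrac23+\tfrac13\cdot\tfrac12=\tfrac56 .$$

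However, the left side is at least $\operatorname{avg}_{k'\text{ good}}|Z(k,k')|\ge1-2\delta$, a contradiction. Hence $\Lambda=0$. The same inequality now gives $K(w_0)\ge1-2\delta$, so $w_0$ is a range shift $\nu$ with $|\nu|\le1/\alpha$.

**Step 3: Phases and pairing.** Put $v_k=\sigma_{i(k)}\bar\xi_k$, and let $\mu$ be its average over good indices. For good $k,k'$, we have $b_k-b_{k'}=a'_k-a'_{k'}$, so $\Omega(k,k')=v_kv_{k'}$. Hence $|\mu-\bar v_k|\le3\delta$ for every good $k$.

It follows that $|\mu|\ge1-3\delta$ and, by averaging, $|\mu-\bar\mu|\le3\delta$. Thus $\mu$ is within $5\delta$ of a sign $\varsigma$, and $|v_k-\varsigma|\le8\delta\le1/\lambda$.

Finally, two good indices with the same partner have the same position. By (R3), only a negligible fraction of the indices is affected. Deleting them leaves the required one-to-one pairing and completes the proof.

### Appendix A.5

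Take $g=y_0d_b$. By (T1) and (5), with probability $1-O(1/N)$ we have $\|y\|_\infty^2\le Cs\lambda$, and $\|g\|_\infty^2+\langle K*g,g\rangle\le Cr\lambda$ for all $b$. Since $\alpha^2N\ge1$, (A3) with $t=3\lambda$ gives

$$|\langle z^2-K*y^2,y_0d_b\rangle|\le C\lambda^{5/2}s\sqrt{rN}/M\quad\text{for all }b.$$

It remains to expand

$$\langle K*y^2,y_0d_b\rangle=\sum_{k\le r}\sum_{i,i'}\sigma_i\sigma_{i'}\bar\sigma_k\langle K*(d_{a_i}d_{a_{i'}}),d_{a_k}d_b\rangle .$$

Since $s\le M$, (A2) applies to both $K$ and $K(\cdot/2)$.

The terms with $i,i'\ne k$ form a cubic polynomial in the phases. By (4) and (A2), its second moment given the positions is at most $Cr(s^2/M+\lambda^2)$. By (T1), it is at most $C\lambda^{3/2}\sqrt r\,(s/\sqrt M+\lambda)$ for all $b$.

The remaining terms sum to

$$2\sum_i\sigma_i\,K\!\left(\tfrac{b-a_i}2\right)u_{a_i,b}\sum_{k\le r}\chi_{(b-a_i)/2}(a_k)+O(\lambda),$$

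where the error accounts for $i=i'=k$. The indices with $a_i=b$ contribute exactly $2r\,x(b)$. For the others, the inner sum is at most $C\sqrt{r\lambda}$, by Hoeffding's inequality applied to all nontrivial characters. By (A2), their total contribution is at most $C\lambda^{3/2}\sqrt r$.

Dividing by $2r$ and using $M\le N$ completes the proof.
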